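# The minimax exponent for detecting a break in skewness and higher cumulants in stochastic regression with rough design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a structural break in the skewness, the kurtosis or any fixed higher cumulant of the noise in a time series regression whose conditional mean and variance may break as well. The cumulant is constant within each regime, and the conditional moments are Hölder continuous of order $\alpha\le1$ in an exogenous $d$-dimensional covariate. The covariate density may be rough and may vanish. Under a moment bound, we prove that the smallest detectable break is $n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac12,\ \frac{4\alpha}{4\alpha+d},\ \frac{10\alpha}{4\alpha+3d}\Big\}.$$
The first two terms are familiar from variance estimation. The third takes over when $\alpha<d/12$ and comes from clusters of five observations. The upper bound allows long memory in the covariate, under a minorization condition. The lower bound holds with independent covariates and, for skewness, with noise that is independent of the covariates and Gaussian under the null. For independent covariates with an $\alpha$-Hölder density bounded away from zero, the third term can be removed.

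## 1 Introduction

A structural break can alter the asymmetry or the tail weight of a time series as well as its level and volatility. For marginal moments, optimal procedures have recently been developed by Luo et al. (2026). In the presence of a covariate, a natural setting is the location-scale model
$$Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t .$$
Roy, Podder and Deb (2024) proposed kernel tests for breaks in $\mu$ and $\sigma$ in this model. They allowed long-range dependence in $\{X_t\}$, and required four derivatives of $\mu$, $\sigma$ and the positive covariate density. They also suggested an extension to higher conditional moments. In their model, a break in such a moment that is not explained by $\mu$ and $\sigma$ is a break in a cumulant of the noise. Tests for a change in the noise distribution were given by Neumeyer and Van Keilegom (2009) and Selk and Neumeyer (2013), again for smooth regression functions.

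A separate literature asks how much smoothness is needed for inference on the variance; see Wang et al. (2008) and Kotekal and Kundu (2023) for fixed designs. For a random design and an $\alpha$-Hölder mean with $\alpha\le1$, the minimax rate for a constant variance is $n^{-\gamma_0}$, where
$$\gamma_0=\min\{1/2,\ 4\alpha/(4\alpha+d)\}.$$
It is attained by differencing close pairs of observations, and needs no smoothness of the covariate density (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). The last of these papers also determines the exponent for $\alpha>1$. These are the works closest to ours. The exponent $\gamma_0$ also governs cubic and other integral functionals of a density (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Tchetgen et al., 2008), so one might expect it to govern skewness and kurtosis.

We show that, with a rough design, it does so only down to $\alpha=d/12$. For every cumulant of order $k\ge3$, and for $\alpha\le1$, the exponents are as follows.

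| Smoothness | Variance (known) | Order $k\ge3$ (this paper) |
|---|---|---|
| $\alpha\ge d/4$ | $1/2$ | $1/2$ |
| $d/12\le\alpha<d/4$ | $4\alpha/(4\alpha+d)$ | $4\alpha/(4\alpha+d)$ |
| $\alpha<d/12$ | $4\alpha/(4\alpha+d)$ | $10\alpha/(4\alpha+3d)$ |

Thus, with one covariate, a quarter of a derivative suffices for detection at the rate $n^{-1/2}$, and less does not. Our main contribution is the last row, which to our knowledge is new. There, the sample size needed to detect a break of size $\rho$ exceeds that for a variance by the factor $\rho^{-(d/\alpha-12)/20+o(1)}$. We also show that this loss disappears for independent covariates with a regular density. The conditions of Roy et al. on the covariate density therefore cannot be discarded at no cost for higher moments.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material that follows the references.

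## 2 Mathematical framework

**Notations.** The letters $c,C$ denote positive constants that do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. An $h$-cube is a cube of the dyadic partition of $[0,1]^d$ with side $h$. We write $T^{(j)}(z)[\cdot]$ for the $j$th derivative of $T$ as a multilinear form, and $\phi$ for the standard normal density.

Fix integers $k\ge3$ and $d\ge1$, and constants $\alpha\in(0,1]$, $\eta\in(0,1/2)$, $B>1$ and $M>(2k-1)!!$. We observe $X_t\in[0,1]^d$ and
$$Y_t=\mu_j(X_t)+\sigma_j(X_t)\epsilon_t,\qquad t=1,\dots,n.$$
The regime is $j=1$ for $t\le\tau$ and $j=2$ for $t>\tau$, with $\tau\in[\eta n,(1-\eta)n]$ unknown.

**Assumption 1.** Given the whole covariate path, the errors are independent, and the law of $\epsilon_t$ depends only on $X_t$ and the regime $j$. It has mean zero, variance one, and a $k$th cumulant $\theta_j$ that does not depend on $X_t$.

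For $k=3$ and $k=4$, $\theta_j$ is the skewness and the excess kurtosis. The assumption covers noise that is independent of the covariates and iid within each regime. We test
$$H_0:\theta_1=\theta_2\qquad\text{against}\qquad H_1(\rho):|\theta_1-\theta_2|\ge\rho .$$
All other features may break under either hypothesis. The test will use four disjoint blocks of $\lfloor\eta n/2\rfloor$ consecutive times, two at each end of the sample.

**Assumption 2.** The process $\{X_t\}$ is adapted to a filtration $\{\mathcal F_t\}$. There are a probability density $f_*\le B$ on $[0,1]^d$ and predictable weights $\pi_t\in[0,1]$ such that
$$P(X_t\in A\mid\mathcal F_{t-1})\ge\pi_t\int_Af_*\quad\text{for all Borel }A .$$
With probability at least $1-\varepsilon_n$, the average of $\pi_t$ over each block is at least $c_*$. Here $c_*\in(0,1]$ and the sequence $\varepsilon_n\to0$ are fixed.

An iid sequence with density at most $B$ satisfies this with $\pi_t=1$. So does, with constants depending on the process, any stationary causal function of iid innovations with values in $[0,1]^d$ and a continuous conditional density. Indeed, for some cube $I$ with rational corners and some $c>0$, the conditional density exceeds $c$ on $I$ with positive probability. Take $f_*$ uniform on $I$, let $\pi_t$ be $c|I|$ times the indicator of this event, and apply the ergodic theorem. The covariates of Roy et al. are therefore covered however long their memory.

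**Assumption 3.** Let $Z_t=(Y_t,\dots,Y_t^k)$ and, in regime $j$, $m_j(x)=E(Z_t\mid X_t=x)$. For all $x,x'$,
$$|m_j(x)-m_j(x')|\le M|x-x'|^\alpha,\qquad E(Y_t^{2k}\mid X_t=x)\le M,\qquad \sigma_j^2(x)\ge1/M .$$

For noise independent of the covariates, the first condition amounts to Hölder continuity of $\mu_j$ and $\sigma_j$. With suprema taken over all laws satisfying Assumptions 1–3, the minimax risk over tests $\varphi$ is
$$\mathcal R_n(\rho)=\inf_\varphi\Big\{\sup_{H_0}E\varphi+\sup_{H_1(\rho)}E(1-\varphi)\Big\}.$$

## 3 Theory

Throughout, $\gamma=\min\{1/2,\ 4\alpha/(4\alpha+d),\ 10\alpha/(4\alpha+3d)\}$.

### 3.1 A test based on clusters of five observations

We estimate $\theta_j$ from the two blocks at one end of the sample, called the pilot block and the main block, and drop the index $j$. Let $g$ express the standardized $k$th cumulant in terms of the first $k$ moments, so that $g(m(x))=\theta$ for every $x$. The function $g$ is smooth near the compact convex set
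$$\mathcal K=\{z\in[-M,M]^k:z_2-z_1^2\ge1/M\},$$
which contains every $m(x)$.

Let $h_*\ge h_0\ge h_1\ge h_2$ be the largest powers of two not exceeding, respectively,
$$n^{-1/(4d)},\qquad n^{-1/d},\qquad \min\{n^{-1/d},n^{-\gamma/(3\alpha)}\},\qquad \min\{n^{-1/d},n^{-\gamma/(2\alpha)}\}.$$
Put $c_1=\min\{1/16,\alpha/(4d)\}$ and $D=\lceil1/(2c_1)\rceil$. Call an $h_*$-cube *usable* if it contains at least $\sqrt n$ pilot covariates. In a usable cube, average the pilot vectors $Z_t$ and project the average onto $\mathcal K$. Let $T$ be the Taylor polynomial of $g$ of degree $D$ at the resulting point.

For vectors $z,z_3,z_4,z_5,w\in\mathbb R^k$, define
$$R=\sum_{i=0}^3\frac1{i!}T^{(i)}(w)[z-w]^i-\frac16T^{(3)}(w)[z-z_3,\,z-z_4,\,z-z_5].\tag{1}$$
The terms of third degree in $z$ cancel, so $R$ is quadratic in $z$.

A polynomial of degree at most $q$ has a unique *polar form*: a symmetric function of $q$ vectors, affine in each, that equals the polynomial on the diagonal (Ramshaw, 1989). Take the polar form of $R$ in $w$, with arguments $z_6,\dots,z_{D+5}$, and then in $z$, with arguments $z_1,z_2$. The result $\Psi(z_1,\dots,z_{D+5})$ is affine in every argument.

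A *configuration* is a list of $D+5$ distinct times in the main block such that:

- all their covariates lie in one $h_0$-cube inside a usable cube;
- the first five lie in one $h_1$-cube;
- the first two lie in one $h_2$-cube.

Only the first five points need to be unusually close, since $h_0$ is the typical spacing. From every $h_0$-cube that contains a configuration, select the lexicographically first. Let $\widehat\theta$ be the average of $\Psi(Z_{t_1},\dots,Z_{t_{D+5}})$ over the selected configurations, or zero if there are none.

**Theorem 1.** *Uniformly under Assumptions 1–3, $\widehat\theta_j-\theta_j=O_P(n^{-\gamma})$. Hence $\mathcal R_n(\rho_n)\to0$ whenever $n^\gamma\rho_n\to\infty$, and this is achieved by rejecting when $|\widehat\theta_1-\widehat\theta_2|>\rho_n/2$.*

The bias is of order $h_2^{2\alpha}+h_1^{3\alpha}+h_0^{4\alpha}$. The last term is always negligible, which explains why the exponent does not deteriorate further for $k>3$. Section S1 gives the balance with the variance.

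### 3.2 The lower bound

**Theorem 2.** *For every $\gamma'>\gamma$, $\mathcal R_n(n^{-\gamma'})\to1$. This remains true when $\tau=\lfloor n/2\rfloor$ is known and the covariates are iid with an unknown density bounded by $B$. For $k=3$ it remains true when, in addition, the errors are independent of the covariates, iid within each regime, and standard normal under $H_0$.*

The idea is easiest to see for $k=3$. Perturbing the $j$th cumulant multiplies a moment generating function by $\exp(us^j)$. Since $s^3=s\cdot s^2$, a small covariance between a random mean and a random variance imitates skewness $\delta$ in an isolated observation. For a close pair, which shares its mean and variance, the corresponding identity is
$$s_1^3+s_2^3=\tfrac32(s_1+s_2)(s_1^2+s_2^2)-\tfrac12(s_1+s_2)^3 .$$
The last term calls for fluctuations of the mean of size $\delta^{1/3}$. Such fluctuations extend over longer distances, so other observations see them too. We use the covariate density to make close pairs slightly more likely at selected values of the mean and variance. This selection can be hidden unless the three nearest further observations lie at distances whose product is below about $\delta^{1/\alpha}$. Counting these exceptions gives the third term of $\gamma$.

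Trading a rough mean against the noise is the device of Wang et al. (2008) and Shen et al. (2020), and designs with gaps appear in the latter. Perturbing the design together with the regression goes back at least to Robins et al. (2009). Aronow and Lopatto (2026) use moment matching under a rough design. The additional ingredients here are selection across many scales and the identity in Lemma 5.

### 3.3 The role of the covariate density

**Theorem 3.** *Let $\alpha<d/4$ and let Assumptions 1 and 3 hold. Suppose the covariates are iid with an unknown density $f$ satisfying $1/B\le f\le B$ and $|f(x)-f(x')|\le M|x-x'|^\alpha$. Then each $\theta_j$ can be estimated with error $O_P(n^{-\gamma_0}\log n)$, uniformly over this class.*

For $\alpha<d/12$ this is polynomially faster than Theorem 2 permits. The proof adapts the Haar expansion of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

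## 4 Concluding remarks

We have determined the exponent for detecting a break in any fixed noise cumulant of order at least three, for $\alpha\le1$ and a rough design. The difficulty arises because the lower moments may break too. If they are known to be stable and the covariates are iid, then $EY_t^k$ changes by $(\theta_2-\theta_1)E\sigma^k(X_t)$, which is detectable at the rate $n^{-1/2}$.

The results have several limits. The two bounds agree only up to a factor $n^{o(1)}$, and the test uses the value of $\alpha$. The least favourable densities vanish on a set of small measure, so rough densities bounded away from zero are not settled. For $k\ge4$, the lower bound lets the noise cumulants of orders $3,\dots,k-1$ depend on the covariate. We do not treat $\alpha>1$, where the variance exponent itself changes form.

---

# Supplementary materials

## S1 A note on the bandwidths

The bandwidths of Section 3.1 satisfy
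$$h_2^{2\alpha}+h_1^{3\alpha}+h_0^{4\alpha}\le3n^{-\gamma},\qquad n(h_2/h_0)^d(h_1/h_0)^{3d}\ge cn^{2\gamma}.\tag{S1}$$
The first inequality uses $\gamma<4\alpha/d$. For the second, note that the minima defining $h_1,h_2$ equal $n^{-1/d}$ for both bandwidths, for $h_1$ only, or for neither. The left side is then of order
$$n,\qquad n^{2-\gamma d/(2\alpha)},\qquad n^{5-3\gamma d/(2\alpha)},$$
respectively. These exponents are at least $2\gamma$ precisely when $\gamma$ is at most $1/2$, $4\alpha/(4\alpha+d)$ and $10\alpha/(4\alpha+3d)$, respectively.

## S2 Proofs

We first give five lemmas. The first two serve the upper bound and the other three the lower bound.

**Lemma 1.** *Uniformly under Assumption 2, at least $cn^{2\gamma}$ configurations are selected with probability tending to one.*

**Proof.** We use splitting in the manner of Nummelin (1978). Mark time $t$ with probability equal to the Radon–Nikodym derivative of $\pi_tf_*(x)\,dx$ with respect to the conditional law of $X_t$, evaluated at $X_t$. Given the past, a mark has probability $\pi_t$ and a marked point has density $f_*$. The successive marked points of a block, continued by independent draws if necessary, are therefore iid with density $f_*$. The number of marks minus $\sum\pi_t$ is a martingale with variance at most $n$. So, outside an event of vanishing probability, each block contains a Poisson process with intensity $cnf_*$.

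Call an $h_*$-cube heavy if its $f_*$-mass is at least $h_*^d/2$. Heavy cubes have total mass at least $1/2$. Each expects at least $cn^{3/4}$ pilot points, so all are usable with probability tending to one.

Let $A$ be an $h_0$-cube of positive mass in a heavy cube. Let $\lambda_A\le C$ be its Poisson mean in the main block, and $P_A$ the law $f_*$ conditioned on $A$. The cube contains exactly $D+5$ Poisson points with probability at least $c\lambda_A^{D+5}$. Given this, list the points in random order. The probability that the first two share an $h_2$-cube $A_2$ and the first five share an $h_1$-cube $A_1$ is
$$\sum_{A_1}P_A(A_1)^3\sum_{A_2\subset A_1}P_A(A_2)^2\ \ge\ \Big(\frac{h_2}{h_1}\Big)^d\sum_{A_1}P_A(A_1)^5\ \ge\ \Big(\frac{h_2}{h_1}\Big)^d\Big(\frac{h_1}{h_0}\Big)^{4d},$$
by Jensen's inequality. There are $O(n)$ such cubes $A$ and $\sum\lambda_A\ge cn$, so $\sum\lambda_A^{D+5}\ge cn$. By (S1), the expected number of successful cubes is at least $cn^{2\gamma}$. They succeed independently, and Chebyshev's inequality completes the proof. ∎

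**Lemma 2.** *Uniformly in the pilot and in $z_1,\dots,z_{D+5}\in\mathcal K$,*
$$\Psi=\tfrac12\{T(z_1)+T(z_2)\}+O\Big(|z_1-z_2|^2+\max_{i,i'\le5}|z_i-z_{i'}|^3+\max_{i,i'}|z_i-z_{i'}|^4\Big).$$

**Proof.** The coefficients of $T$ are bounded. By (1),
$$T(z)-R=\sum_{i=4}^D\frac1{i!}T^{(i)}(w)[z-w]^i+\frac16T^{(3)}(w)[z-z_3,z-z_4,z-z_5].$$
Polarization in $w$ replaces a monomial of degree $i$ in $w-z$ by an average of products of coordinates of $i$ vectors $z_l-z$. The sum contains only monomials of degree at least four in $w-z$. Hence the polar form $\widetilde R(z)$ of $R$ in $w$ satisfies
$$T(z)-\widetilde R(z)=O\big(\max_{l\ge6}|z_l-z|^4+\max_{3\le l\le5}|z_l-z|^3\big).$$
The polar form of the quadratic $\widetilde R$ is $\frac12\{\widetilde R(z_1)+\widetilde R(z_2)\}+O(|z_1-z_2|^2)$, and the claim follows. ∎

For the lower bound, put $c_0=\min\{\alpha/d,1/2\}$ and fix an integer $D'\ge\max\{k,4/c_0\}$. For a power series $F$ in a bounded number of variables $s_1,s_2,\dots$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

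Let $H_m=(-1)^m\phi^{(m)}/\phi$. Define a linear map $\mathcal H$ that sends $\prod s_i^{m_i}$ to $\prod H_{m_i}(y_i)$ if all $m_i\le kD'$, and to zero otherwise. It is multiplicative over series in disjoint variables, and
$$|\mathcal HF(y)|\le(\log n)^C\|F\|\quad\text{when }\max|y_i|\le\log n.\tag{S2}$$
For $u\in\mathbb R^k$, write $u[s]=\sum_{j=1}^ku_js^j$.

**Lemma 3.** *For large $n$ and $\max|u_j|\le n^{-c_0}$, there are densities $q_u$, measurable in $u$, with the following properties, uniformly in $u$.*

*(a) The mean is $u_1$, the variance is $1+2u_2$, and the $j$th cumulant is $j!u_j$ for $3\le j\le k$. The moment of order $2k$ tends to $(2k-1)!!$.*

*(b) The standardized law depends only on the standardized cumulants of orders $3,\dots,k$. It is Gaussian when these vanish.*

*(c) The mass outside $[-\log n,\log n]$ is $O(n^{-3})$. Inside this interval, $q_u/\phi=\mathcal He^{u[s]}+O(n^{-3})=1+o(1)$.*

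**Proof.** We use an Edgeworth expansion. Let $\mathrm{Exp}$ be the Taylor polynomial of $\exp$ of degree $D'$. Put $\sigma^2=1+2u_2$, $v(s)=\sum_{j\ge3}u_j\sigma^{-j}s^j$ and $q^\circ=\mathrm{Exp}(v(-\partial))\phi$. The moment generating function of $q^\circ$ is $e^{s^2/2}\mathrm{Exp}(v(s))$. So $q^\circ$ has mass one and the required standardized cumulants. Also $q^\circ/\phi=1+o(1)$ on $I=[-2\log n,2\log n]$.

If $v\ne0$, restrict $q^\circ$ to $I$ and add there $\phi$ times a polynomial of degree $k$ that restores the moments of orders $0,\dots,k$. The coefficients of this polynomial are $O(e^{-\log^2n})$, because the lost moments are of this order and the Gram matrix of the monomials has an invertible limit. The result is a probability density bounded by $2\phi$. If $v=0$, keep $\phi$. Scaling by $\sigma$ and shifting by $u_1$ gives $q_u$. Parts (a) and (b) and the tail bound follow.

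For $|y|\le\log n$, the density $q_u(y)$ equals
$$\mathrm{Exp}\Big(\sum_{j\ge3}u_j(-\partial)^j\Big)\phi_u(y)+O(n^{-3})\phi(y),$$
where $\phi_u$ is the $N(u_1,1+2u_2)$ density. We have $\partial_{u_1}\phi_u=-\partial\phi_u$ and $\partial_{u_2}\phi_u=\partial^2\phi_u$. The Taylor polynomial in $u$ of degree $D'$ of the first term is therefore $\phi\,\mathcal H\,\mathrm{Exp}(u[s])$. The remainder is $O(n^{-4}\log^Cn)\phi$, since $\phi_u/\phi=1+o(1)$ on this interval. Finally, $\|e^{u[s]}-\mathrm{Exp}(u[s])\|=O(n^{-4})$ and $\|e^{u[s]}-1\|=O(n^{-c_0})$, so (S2) gives (c). ∎

**Lemma 4.** *Let $\xi$ be uniform on $[-1,1]^m$, with $m$ fixed. Let $\chi(\xi,z)$ and $\chi'(\xi,z)$ be measurable in $\xi$, analytic in $z$ on the unit polydisc, real for real $z$, and within $\kappa$ of $1$. If $\kappa$ is small enough, there is a unique real polynomial $W$ of degree at most $D'$ such that*
$$E\{W(\xi)\chi(\xi,z)e^{\xi\cdot z}\}\simeq E\{\chi'(\xi,z)e^{\xi\cdot z}\},$$
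*where $\simeq$ means equality of the Taylor polynomials of degree $D'$ at $z=0$. It satisfies $\sup_{[-1,1]^m}|W-1|\le C\kappa$.*

*If the $z_i$ are replaced by power series of norm $O(n^{-c_0})$ without constant terms, the two sides have equal constant terms and differ by $O(n^{-4})$ in norm.*

**Proof.** For $\chi=1$, the linear map from $W$ to the Taylor coefficients of the left side is $W\mapsto(E\{W\xi^\beta\}/\beta!)_{|\beta|\le D'}$. It is invertible because the Gram matrix of the monomials is. In general the map is perturbed by $O(\kappa)$, and $W=1$ solves the equations up to $O(\kappa)$. This proves the first part. Both sides are bounded on the polydisc, so their Taylor coefficients are bounded by Cauchy's inequalities. The terms of degree above $D'$ then contribute $O(n^{-c_0D'})$. ∎

**Lemma 5.** *Let $G_0\supset\dots\supset G_L=\{1,2\}$ be finite sets, $r_0\ge\dots\ge r_L>0$ and $\varrho>0$. For $i=2,3,4$, let $\ell_i$ be the least $\ell$ with $|G_\ell|\le i$. Put*
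$$z_{\ell j}=r_\ell\sum_{i\in G_\ell}s_i^j\quad(\ell\le L,\ 1\le j<k),\qquad z_{\ell k}=\varrho\sum_{i\in G_\ell\setminus\{1,2\}}s_i^k\quad(\ell<L).\tag{S3}$$
*Then $s_1^k+s_2^k=U(z)$ for a polynomial $U$ of degree at most three without constant term. It depends on the sets only through their sizes, and its coefficients are bounded by*
$$C\Big(\frac1{r_{\ell_2}r_{\ell_3}r_{\ell_4}}+\frac1{r_L^2}+\frac1\varrho\Big).$$

**Proof.** Let $\psi_i=s_i+\lambda s_i^{k-2}$, and compute modulo $\lambda^2$. Write $p_m(G)=\sum_{i\in G}\psi_i^m$. Both $p_1(G_\ell)$ and $p_2(G_\ell)$ involve only the powers $1,2,k-2,k-1$ of the $s_i$. They are thus linear in $z$ with coefficients $O(1/r_\ell)$. The coefficient of $\lambda$ in $p_3(G)$ is $3\sum_{i\in G}s_i^k$.

For a set of two elements, Newton's identity reads
$$2p_3=3p_1p_2-p_1^3.\tag{S4}$$
Apply it to $\{1,2\}=G_{\ell_2}$. The product $p_1p_2$ has coefficients $O(r_L^{-2})$. Writing $t_i=p_1(G_{\ell_i})$, it remains to treat $t_2^3$. Note that $r_{\ell_2}\le r_{\ell_3}\le r_{\ell_4}$ and $|G_{\ell_3}\setminus G_{\ell_2}|\le1$.

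Suppose first that $|G_{\ell_4}\setminus G_{\ell_3}|\le1$. We use the identity
$$t_2^3=t_4(2t_3-t_4)(3t_2-2t_3)+(t_4-t_3)^2(3t_2-2t_3)+(t_3-t_2)^2(t_2+2t_3).$$
The first product has coefficients $O(1/(r_{\ell_4}r_{\ell_3}r_{\ell_2}))$. Since $p_1^2=p_2$ on sets with at most one element,
$$(t_4-t_3)^2=p_2(G_{\ell_4})-p_2(G_{\ell_3}),\qquad(t_3-t_2)^2=p_2(G_{\ell_3})-p_2(G_{\ell_2}).$$
The other two products are therefore quadratic in $z$, with coefficients $O(r_L^{-2})$.

Otherwise $\ell_3=\ell_2$, $\ell_4<L$, and $G=G_{\ell_4}\setminus\{1,2\}$ has two elements. Then
$$t_2^3=t_4(t_4^2-3t_4t_2+3t_2^2)-(t_4-t_2)^3 .$$
The first product has coefficients $O(1/(r_{\ell_4}r_{\ell_2}^2))$, as required. By (S4),
$$(t_4-t_2)^3=3p_1(G)p_2(G)-2p_3(G).$$
Here $p_1(G)p_2(G)$ has coefficients $O(r_L^{-2})$, and the coefficient of $\lambda$ in $p_3(G)$ is $3z_{\ell_4k}/\varrho$. In both cases, taking the coefficient of $\lambda$ in (S4) for $\{1,2\}$ gives $U$. ∎

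### Proof of Theorem 1

Condition on the covariates. There are $O(n^{1/4})$ usable cubes, and each pilot average has variance $O(n^{-1/2})$. By Chebyshev's inequality, all of them are within $n^{-1/16}$ of their means with probability $1-O(n^{-1/8})$. On this event each projected average is within $Cn^{-c_1}$ of $m(x)$ throughout its cube. Hence $T(m(x))=\theta+O(n^{-1/2})$ there.

Now condition on the pilot block as well. Since $\Psi$ is affine in each argument and the $Z_t$ are independent, a summand of $\widehat\theta$ has mean $\Psi(m(X_{t_1}),\dots,m(X_{t_{D+5}}))$. By Lemma 2 and (S1), this is $\theta+O(n^{-\gamma})$. Each summand is a bounded linear combination of products of independent variables with bounded second moments, so its variance is bounded. Different summands use disjoint observations. By Lemma 1, the conditional variance of $\widehat\theta$ is $O(n^{-2\gamma})$ with probability tending to one. ∎

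### Proof of Theorem 2

By monotonicity we may take $\gamma'<1$. Put $\delta=n^{-\gamma'}$. We construct two priors on single-regime models with iid covariates, one with $\theta=0$ and one with $\theta=\delta$, whose mixtures for $n$ observations are at total variation distance $o(1)$. Replacing the first $\lfloor n/2\rfloor$ responses by independent standard normals then gives mixtures over $H_0$ and $H_1(\delta)$. This cannot increase the distance, so the theorem follows.

If $\alpha\ge d/4$, take uniform covariates and responses with density $q_u$, where $u=(0,\dots,0,\theta/k!)$. By Lemma 3(c), the squared Hellinger distance between the two samples is $O(n\delta^2\log^Cn+n^{-2})\to0$.

From now on $\alpha<d/4$. Then $\gamma>2\alpha/d$, and $\gamma>3\alpha/d$ if $\alpha<d/12$.

**Step 1: cells and parameters.** Fix a small $\zeta>0$, and let $L\ge0$ be the largest integer with $2\alpha\{1/d+(L+1)\zeta\}<\gamma'$. Fix an integer $J\ge2$ with $Jd\zeta>1$. Choose $\iota\in(0,1)$ so small that
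$$\{(1+\iota)/(1-\iota)^{d+1}\}^{L+1}\le B.$$

Divide $[0,1]^d$ into $\lceil n^{1/d+\zeta}\rceil^d$ equal cubes, and shrink each about its centre by the factor $1-\iota$. These are the cells of level $0$, or *top cells*. Divide each cell of level $\ell<L$ into $\lceil n^\zeta\rceil^d$ equal cubes and shrink them in the same way to obtain level $\ell+1$. Cells of level $L$ are called *leaves*, and $S$ is their union.

The side at level $\ell$ is $b_\ell\asymp n^{-1/d-(\ell+1)\zeta}$. Put $r_\ell=b_\ell^\alpha/\log n$ and $\varrho=\delta^{1/2}r_L$. By the choice of $L$,
$$\delta/\varrho=\varrho/r_L^2\to0,\qquad b_L^d\le Cn^{d\zeta}\delta^{d/(2\alpha)}.\tag{S5}$$

Each cell $Q$ carries variables $a_Q\in[1-\iota,1+\iota]$ and $\xi_{Q,1},\dots,\xi_{Q,k-1}\in[-1,1]$. Each non-leaf cell also carries $\xi_{Q,k}\in[-1,1]$. For $x$ in a leaf $Q$ with chain of cells $Q_0\supset\dots\supset Q_L=Q$, set
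$$w(x)=\prod_{\ell=0}^La_{Q_\ell},\qquad u_j(x)=\sum_{\ell=0}^Lr_\ell\,\xi_{Q_\ell,j}\quad(j<k),\qquad v_Q=\varrho\sum_{\ell<L}\xi_{Q_\ell,k}.$$
Put $w=0$ outside $S$. The covariate density is $f=w/\int w$, and $f\le B$ by the choice of $\iota$.

Two points of $S$ that are first separated at level $\ell$ are at least $\iota b_\ell$ apart, and their values of $u_j$ differ by at most $Cr_\ell$. So $u_j$ has Hölder constant $O(1/\log n)$ on $S$. Extend it to $[0,1]^d$ with the same Hölder constant and supremum. Then put
$$\Gamma=(1+2u_2)^{k/2}/k!,\qquad u_k=\theta\,\Gamma .$$
Given $X_t=x$, let $Y_t$ have density $q_{u(x)}$. For large $n$ we have $\max|u_j|\le n^{-c_0}$, and Lemma 3 shows that Assumptions 1–3 hold for all values of the variables. For $k=3$, Lemma 3(b) shows that the noise law depends only on $\theta$ and is Gaussian when $\theta=0$.

**Step 2: the priors.** Below, $E$ without a subscript denotes integration against independent uniform variables. Fix a leaf $Q$ and the variables of its ancestors. For $\theta\in\{0,\delta\}$, Lemma 4 and (S5) give a polynomial $W_\theta=1+o(1)$ in $\xi_Q$ such that, integrating over $\xi_Q$ only,
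$$E\Big\{W_\theta\exp\Big(\xi_Q\cdot z+\frac{\theta\Gamma z_1z_{k-1}}{r_L^2}\Big)\Big\}\simeq E\exp\Big(\xi_Q\cdot z+\frac{v_Qz_1z_{k-1}}{r_L^2}\Big).\tag{S6}$$
It depends continuously on the ancestors' $\xi$-variables and not on the $a$-variables. Setting $z=0$ shows that it integrates to one over $\xi_Q$.

A *pattern* is a sequence $\mathbf N$ of integers $J\ge N_0\ge\dots\ge N_L=2$. Define $\ell_2,\ell_3,\ell_4$ and $U_{\mathbf N}$ by Lemma 5, with $|G_\ell|=N_\ell$. Call the pattern *hidden* if $\alpha<d/12$ and
$$r_{\ell_2}r_{\ell_3}r_{\ell_4}\ge\delta\log n.$$
For a hidden pattern, the coefficients of $\delta U_{\mathbf N}$ tend to zero by (S5). Let $\xi$ collect all $\xi$-variables on the chain $Q_0,\dots,Q_L$. Lemma 4 gives a polynomial $V_{\mathbf N}(\xi)=1+o(1)$ with
$$E\{V_{\mathbf N}e^{\xi\cdot z}\}\simeq E\{W_\delta\,e^{\delta\Gamma U_{\mathbf N}(z)}e^{\xi\cdot z}\}.\tag{S7}$$

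For $a$ uniform on $[1-\iota,1+\iota]$, choose polynomials $e_1,\dots,e_J$ with
$$E\{e_j(a)a^i\}=\mathbf 1\{i=j\}\,Ea^i,\qquad0\le i\le J.\tag{S8}$$
They exist by invertibility of the Gram matrix, and do not depend on $n$.

We define laws $\Pi_\delta$ and $\Pi_0$ of the variables. Under both, the non-leaf variables are independent and uniform, and the leaves are conditionally independent given them. Relative to the uniform law, the variables $(a_Q,\xi_Q)$ of a leaf have conditional density $W_\delta$ under $\Pi_\delta$. Under $\Pi_0$ they have conditional density
$$W_\delta+e_1(a_Q)(W_0-W_\delta)+\sum_{\mathbf N\text{ hidden}}(V_{\mathbf N}-W_\delta)\prod_{\ell=0}^Le_{N_\ell}(a_{Q_\ell}).\tag{S9}$$
The number of patterns is bounded, so (S9) is $1+o(1)$ and hence positive. It integrates to one because $Ee_1=Ee_2=0$ and $N_L=2$.

The prior for $\theta$ is $\Pi_\theta$ reweighted in proportion to $(\int w)^n$. This cancels the normalization of $f$. The mixture density of the sample is therefore proportional to
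$$E_{\Pi_\theta}\prod_{i=1}^nw(x_i)\,q_{u(x_i)}(y_i),\tag{S10}$$
which factorizes over top cells.

**Step 3: one top cell.** A *collision* is a pair of sample points in the same leaf. Call a design *good* if every top cell has at most $J$ points and, when $\alpha<d/12$, at most one collision.

Consider a top cell of a good design, with points $x_1,\dots,x_N$, and put
$$\Lambda_\theta(s)=E_{\Pi_\theta}\prod_{i=1}^Nw(x_i)\,e^{u(x_i)[s_i]}.$$
Here $\prod_iw(x_i)=\prod_Qa_Q^{N_Q}$, where $N_Q$ is the number of points in $Q$. Put $A=\prod_QEa^{N_Q}\asymp1$.

Integrate first over the leaves. An empty leaf contributes one. By (S8), a leaf containing the single point $x_i$ has weight $W_\theta$ under $\Pi_\theta$. Substitute $z_j=r_Ls_i^j$ in (S6), so that $z_1z_{k-1}/r_L^2=s_i^k$. Under either prior, and up to $O(n^{-4})$, this leaf contributes exactly as if $\xi_Q$ were uniform and $u_k$ were replaced by $v_Q$. Its contribution does not involve the $a$-variables of its ancestors. There are now three cases.

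*No collision.* Then $\|\Lambda_0-\Lambda_\delta\|=O(n^{-4})$.

*Some collision, and $\alpha\ge d/12$.* There are no hidden patterns. By (S8), every leaf with two or more points has weight $W_\delta$ under both priors. Its contributions differ only through the factor $\exp(\delta\Gamma\sum s_i^k)$. Hence $\|\Lambda_0-\Lambda_\delta\|=O(\delta)$.

*One collision, and $\alpha<d/12$.* Label the colliding points $1,2$. Let $Q_0,\dots,Q_L$ be their chain, let $G_\ell$ index the points in $Q_\ell$, and let $\mathbf N=(|G_\ell|)$. When the $a$-variables are integrated, (S8) removes every term of the sum in (S9) except the one for this pattern.

After the single points have been treated as above, their exponents are linear in the $\xi$-variables. The variables off the chain therefore integrate to a series $F(s)$, which has bounded norm and constant term one and is common to both priors. With $z$ given by (S3),
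$$\Lambda_\delta=AF\,E\{W_\delta\,e^{\delta\Gamma(s_1^k+s_2^k)}e^{\xi\cdot z}\}+O(n^{-4}),\qquad\Lambda_0=AF\,E\{Ve^{\xi\cdot z}\}+O(n^{-4}).$$
Here $V=V_{\mathbf N}$ if $\mathbf N$ is hidden, and $V=W_\delta$ otherwise. If $\mathbf N$ is hidden, Lemma 5 and (S7) give $\|\Lambda_0-\Lambda_\delta\|=O(n^{-4})$. If not, $\|\Lambda_0-\Lambda_\delta\|=O(\delta)$.

In all three cases the constant terms agree exactly, by Lemma 4:
$$\Lambda_0(0)=\Lambda_\delta(0)=A.\tag{S11}$$

Call the top cell *exposed* if it has a collision whose pattern is not hidden. Given the design, its responses have density $A^{-1}E_{\Pi_\theta}\prod_iw(x_i)q_{u(x_i)}(y_i)$. By Lemma 3(c), on $\max|y_i|\le\log n$ this equals
$$\{A^{-1}\mathcal H\Lambda_\theta(y)+O(n^{-3})\}\prod_i\phi(y_i)=\{1+o(1)\}\prod_i\phi(y_i),$$
and the remaining mass is $O(n^{-3})$. By (S2), the squared Hellinger distance between the two conditional laws is at most
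$$\delta^2(\log n)^C\,\mathbf 1\{\text{exposed}\}+O(n^{-3}).\tag{S12}$$

**Step 4: counting.** Under either mixture, the covariates are conditionally iid with density at most $B$. The probability that some top cell has more than $J$ points is at most $Cn(nb_0^d)^J=O(n^{1-Jd\zeta})\to0$.

Two collisions in one top cell require either three points in a leaf or two disjoint colliding pairs. By (S5), this has probability at most
$$C(n^3b_L^{2d}+n^4b_L^{2d}b_0^d)\le Cn^{3+2d\zeta}\delta^{d/\alpha}.$$
When $\alpha<d/12$, this tends to zero for small $\zeta$, because $\gamma'>3\alpha/d$. So the design is good with probability tending to one under both mixtures. By (S10) and (S11), its conditional law given that it is good is the same under both.

Let $\mathcal E$ be the number of exposed cells, set to zero on other designs. If $\alpha\ge d/12$, its expectation is at most
$$Cn^2b_L^d\le Cn^{2+d\zeta}\delta^{d/(2\alpha)}.$$

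Now let $\alpha<d/12$, and fix a pattern that is not hidden, so that
$$(b_{\ell_2}b_{\ell_3}b_{\ell_4})^\alpha<\delta\log^4n.$$
For each $i\in\{2,3,4\}$ with $\ell_i\ge1$, the cell $Q_{\ell_i-1}$ contains at least $i+1$ points. We can therefore pick in these cells distinct points other than the colliding pair. Each multiplies the expected count by at most $Cnb_{\ell_i-1}^d\le Cn^{1+d\zeta}b_{\ell_i}^d$. When $\ell_i=0$, the last expression is of order one, so it may be included as well. Summing over the boundedly many patterns, the expectation of $\mathcal E$ is at most
$$Cn^2b_L^d\cdot n^{3+3d\zeta}(\delta\log^4n)^{d/\alpha}\le n^{5+4d\zeta}\,\delta^{3d/(2\alpha)}(\log n)^C .$$

We have $\gamma'>4\alpha/(4\alpha+d)$ in the first case and $\gamma'>10\alpha/(4\alpha+3d)$ in the second. So, for small $\zeta$, the expectation of $\delta^2\mathcal E$ tends to zero polynomially in both.

Given a good design, the responses in different top cells are independent. Squared Hellinger distance is subadditive over products, and at most $n$ top cells are occupied. By (S12), the total variation distance between the two conditional laws of the responses tends to zero in mean. Together with the statements about the design, this proves the theorem. ∎

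### Proof of Theorem 3

Put $\delta=n^{-\gamma_0}$ and $q=d/\alpha$, so that $n=\delta^{-1-q/4}$. The vector function $\nu=f\cdot(1,m)$ is $\alpha$-Hölder. It takes values in the compact convex set
$$\mathcal K'=\{t(1,z):1/B\le t\le B,\ z\in\mathcal K\}.$$
The function $\Phi(t,tz)=g(z)$ is smooth near $\mathcal K'$, and $\Phi(\nu(x))=\theta$.

From the pilot block, estimate $\nu$ by the histogram of $(1,Z_t)$ on the $h_*$-cubes, projected onto $\mathcal K'$. Each histogram value has variance $O(n^{-3/4})$. As in Theorem 1, the uniform error is $O(n^{-c_1})$ with probability tending to one, and we condition on such a pilot. On each $h_*$-cube, let $T$ be the Taylor polynomial of $\Phi$ of degree $D$ at the pilot value. Then $\theta=\int T(\nu)+O(n^{-1/2})$.

Let $\mathcal A_0$ be the partition into $h_0$-cubes. Obtain $\mathcal A_{j+1}$ by halving every box of $\mathcal A_j$, cycling through the coordinates. Let $\nu_j$ be the average of $\nu$ over the boxes of $\mathcal A_j$, and put $\Delta_j=\nu_{j+1}-\nu_j$ and $r_j=(2^jn)^{-1/q}$. Then $|\nu-\nu_j|\le Cr_j$ and $r_0^4\le\delta$.

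Let $j_*=O(\log n)$ be the first index with $r_{j_*}^2\le\delta$. First-order terms integrate to zero on each box, so $\int T(\nu)=\int T(\nu_{j_*})+O(\delta)$. Since $\Delta_j$ takes opposite values on the two halves of a box,
$$\int\{T(\nu_{j+1})-T(\nu_j)\}=\frac12\int T^{(2)}(\nu_j)[\Delta_j,\Delta_j]+O(r_j^4).$$
Let $i(j)$ be the smaller of $j$ and the first index $i\ge0$ with $r_ir_j^2\le\delta$. Replacing $\nu_j$ by $\nu_{i(j)}$ inside $T^{(2)}$ costs $O(\delta)$. Linearizing at $\nu_0$ then costs $O(r_0^2r_j^2)$. Hence
$$\theta=\int T(\nu_0)+\frac12\sum_{j<j_*}\int\big\{T^{(2)}(\nu_0)+T^{(3)}(\nu_0)[\nu_{i(j)}-\nu_0]\big\}[\Delta_j,\Delta_j]+O(\delta\log n).$$

With probability tending to one, the main block supplies $D$ independent Poisson subsamples with mean size $\eta n/(4D)$. Each gives unbiased histograms $\widehat\nu_j$ with $E|\widehat\nu_j|^2\le C2^j$. Every monomial in the last display has at most $D$ factors. Estimate it without bias by using a different subsample for each factor, reserving the first two for the factors $\Delta_j$. The first integral is then estimated with variance $O(1/n)$.

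The $j$th estimated term is an average of independent contributions from the $\asymp n$ boxes of $\mathcal A_0$. Each contribution has the form
$$2^{-j}\sum_A\widehat c_A[\widehat\Delta_A,\widehat\Delta_A'],$$
summed over $2^j$ boxes $A\in\mathcal A_j$. Here $E|\widehat c_A|^2\le C2^{i}$, with $i=i(j)$. Given the $\widehat c_A$, the summands are independent, with means $O(|\widehat c_A|)$ and variances $O(4^j|\widehat c_A|^2)$. The $j$th term therefore has variance $O(2^{i+j}/n)$.

If $i=0$, then $r_j^2>\delta$ gives $2^j/n\le n^{-2}\delta^{-q/2}=\delta^2$. If $i\ge1$, then $r_ir_j^2\ge c\delta$ and $r_i\ge r_j$, so $r_ir_j\ge c\delta^{2/3}$. In that case
$$2^{i+j}/n\le Cn^{-3}\delta^{-2q/3}=C\delta^{3+q/12}\le C\delta^2 .$$
Each of the $O(\log n)$ terms thus has standard deviation $O(\delta)$, and the total error is $O_P(\delta\log n)$. ∎
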